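\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\symdiff}{\mathbin{\triangle}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}

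\title{Fractional Perimeter Cuts in Almost Linear Time and Global Solution of Randomly Perturbed Binary Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a uniform grid of the unit cube with $N$ cells, the fractional perimeter couples all pairs of cells, and the trust-region method of Antil and Manns solves a dense integer program in every step. We show that both costs can be avoided for binary controls and every fixed exponent $0<\alpha<1$.

The untruncated fractional perimeter plus an arbitrary linear term can be minimized on the grid to accuracy $\eps$ in $N^{1+o(1)}\log^{O(1)}(1/\eps)$ arithmetic operations. If the Hessian of a nonlinear objective is bounded on $L^1\times L^1$, then linearizing the far field of the regularizer replaces the trust region and gives a descent method whose steps have this cost.

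Under the same assumption, a subdivision algorithm computes a global $\eps$-minimizer. Suppose that the objective is perturbed by a random linear term of fixed amplitude, drawn from a space whose dimension does not depend on the grid. Then the algorithm needs in expectation $O(\log(1/\eps))$ evaluations of the objective and its gradient, independently of $N$, and almost linear further work. The constants in these bounds are large. We also prove that the perturbation cannot be omitted.
\end{abstract}

\section{Introduction}

Let $d\in\N$, $\Omega=(0,1)^d$, $\alpha\in(0,1)$, and $\eta>0$. We study the cost of solving
\begin{gather}\label{eq:p}
\begin{aligned}
\minimize_{w\in L^1(\Omega)}\enskip & J_\alpha(w)\coloneqq F(w)+\eta R_\alpha(w)\\
\text{subject to}\enskip & w(x)\in W\coloneqq\{0,1\}\text{ a.e.\ in }\Omega
\end{aligned}\tag{P$_\alpha$}
\end{gather}
over the controls that are constant on the $N$ cells of a uniform grid. Evaluating $F$ typically means solving a partial differential equation. The regularizer is
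\[
R_\alpha(\chi_E)\coloneqq(1-\alpha)P_\alpha(E),\qquad
P_\alpha(E)\coloneqq 2\int_E\int_{\R^d\setminus E}\frac{\dd x\dd y}{|x-y|^{d+\alpha}},
\]
where $P_\alpha$ is the fractional perimeter of \cite{crs,visintin}.

Antil and Manns \cite{am} proposed \eqref{eq:p}, for general finite $W\subset\Z$, as a way around the anisotropy that the classical perimeter acquires on a fixed grid. They proved $\Gamma$-convergence as $\alpha\nearrow1$ and adapted the trust-region method of \cite{lm,ms}. Their experiment has binary controls on $48\times48$ cells. It took almost three weeks, although interactions beyond seven cells were discarded. They conclude that the problem has yet to be understood computationally and scaled to meaningful sizes.

There are two obstacles. The first is that all pairs of cells interact. For linear $F$ the problem is a minimum cut problem \cite{pr}, but on a complete graph, so that even an almost linear time flow algorithm \cite{flow} needs $N^{2+o(1)}$ operations. Fast multipole methods \cite{gr} remove the quadratic cost of summation, and sparsification extends this to linear systems on geometric graphs \cite{acss}. For cuts, the size of a sparsifier grows polynomially with the inverse accuracy. This also applies to the sparse reductions for cliques in \cite{vbk}.

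The second obstacle is the nonlinearity of $F$, which destroys submodularity. The trust-region method linearizes $F$ at the price of a knapsack constraint. The resulting subproblems are conjectured to be strongly NP-hard even for nearest-neighbor interactions in the plane \cite{msev}. Recent work reduces their cost by domain decomposition and randomization \cite{bm,bmms}, but still solves them by integer programming. The outer method aims at stationary points.

\subsection{Contributions}

We remove the first obstacle completely. For linear $F$, an $\eps$-minimizer of the discretized problem, with all interactions included, can be computed deterministically in $N^{1+o(1)}\log^{O(1)}(1/\eps)$ operations (Theorem~\ref{thm:linear}). In this sense the fractional perimeter is no more expensive than the classical one.

For nonlinear $F$ we assume the bound $|\nabla^2F(w)(u,v)|\le L\|u\|_{L^1}\|v\|_{L^1}$ from \cite{am}. We show that the long-range part of $R_\alpha$ can take over the role of the trust region. This gives a descent method without integer programs. Its steps have almost linear cost, and its iteration bound does not depend on the grid. Under the hypotheses of \cite{am}, namely $\alpha>1/2$ and a gradient in $C^2(\bar\Omega)$, its limits for vanishing mesh size and tolerance are stationary (Theorem~\ref{thm:descent}).

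Our main result, Theorem~\ref{thm:global}, concerns global minimizers. We give an algorithm that returns a global $\eps$-minimizer on the grid for every $F$ with the above Hessian bound. Suppose that $F$ is perturbed by a linear term with $k$ uniformly distributed coefficients, where $k$ does not depend on $N$ or $\eps$ and the amplitude is arbitrary but fixed. Then the algorithm needs in expectation
\[
O(\log(1/\eps))\text{ evaluations of $F$ and $\nabla F$}\quad\text{and}\quad
N^{1+o(1)}\log^{O(1)}(1/\eps)\text{ further operations}.
\]
For $\eps$ of order $N^{-3}$, it returns the exact discrete minimizer with probability at least $1-1/N$. Neither convexity of $F$ nor regularity of the optimal set is needed. Without the perturbation, for every $r$ there is an $L$ for which deterministic algorithms need of the order of $N^r$ evaluations (Proposition~\ref{prp:lower}).

The results on linear objectives and global minimizers extend to every finite $W\ni0$ if the regularizer is the $W^{\alpha,1}$-seminorm and each level set is perturbed separately. This seminorm gives the regularizer of \cite{am} when $W$ has at most one positive and one negative element. Throughout, $d$, $\alpha$, $\eta$, and $L$ are fixed. The constant in Theorem~\ref{thm:global} is exponential in a power of $L/\eta$, so that theorem describes the scaling in $N$ and $\eps$ rather than a practical running time.

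Several ideas come from other work. The quadrature of a power by Gaussians is standard \cite{beylkin}. The set functions that result from our factorization belong to a class studied in \cite{sk}, see also \cite{kolmogorov}. To minimize them, we repeatedly approximate a residual function by a cut function, as Axiotis et al.\ \cite{akmsv} do for terms of small support. Linearizing a concave Gaussian energy is the principle behind threshold dynamics \cite{eo}. The slack in the submodularity inequality of nonlocal perimeters was exploited in \cite{csv}, and recovering a state from finitely many moments is familiar from data assimilation \cite{aot}. The probabilistic analysis is a smoothed analysis in the sense of \cite{st}. It uses Minty's change of variables \cite{minty} and an isolation argument in the spirit of \cite{bv}.

\subsection{Structure of the remainder}

Section~\ref{sec:notation} fixes the model of computation and treats an auxiliary class of set functions. Section~\ref{sec:factor} shows that the fractional perimeter is very close to a small member of this class. Section~\ref{sec:model} states the assumption on $F$ and introduces our model function. Section~\ref{sec:descent} analyzes the descent method, and Section~\ref{sec:global} the computation of global minimizers.

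\section{Notation and auxiliary results}\label{sec:notation}

We write $\|\cdot\|$ for the norm of $L^1(\Omega)$, $(u,v)$ for $\int_\Omega uv$, and $|E|$ for the Lebesgue measure of $E$. In arguments of functionals we identify a set with its indicator function. For real $t$ we put $t^\pm\coloneqq\max\{\pm t,0\}$.

Let $n\ge2$, $h=1/n$, and $N=n^d$. We denote by $\calQ$ the set of grid cells of width $h$ and by $\calF_h$ the family of all unions of cells. An \emph{$\eps$-minimizer} is a point whose value exceeds the minimum by at most $\eps$. We always assume $\eps\in(0,1/4]$.

\subsection{Model of computation}

We count operations on real numbers, including comparisons, rounding, and evaluations of $\exp$, $\log$, and $\operatorname{erf}$. Finitely many constants that depend neither on $N$ nor on $\eps$ are regarded as given. Among them are $P_\alpha(\Omega)$ and the interaction integrals of the unit cube with its $3^d-1$ neighbors. The symbol $T(N,\eps)$ stands for a bound of the form
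\[
N^{1+o(1)}\log^{O(1)}(1/\eps).
\]
We use the following result of \cite{flow}: in a directed network with $a$ arcs and integer capacities at most $U$, an integral maximum flow and a minimum cut can be computed deterministically in $a^{1+o(1)}\log(2U)$ operations.

\subsection{Set functions of product form}

\begin{definition}
A function $f$ on the subsets of a finite set $I$ has \emph{product form} if, up to an additive constant,
\[
f(S)=b(S)-\sum_j a_j(S)^2,\qquad b(S)=\sum_{i\in S}b_i,\quad a_j(S)=\sum_{i\in S}a_{ji},
\]
with $b_i\in\R$ and finitely many nonzero vectors $a_j\ge0$. Its \emph{size} is the cardinality of $I$ plus the number of nonzero $a_{ji}$. Its \emph{mass} is $\sum_ja_j(I)^2$.
\end{definition}

Such a function is submodular, because
\begin{gather}\label{eq:submodular}
f(S)+f(S')-f(S\cup S')-f(S\cap S')=2\sum_ja_j(S\setminus S')\,a_j(S'\setminus S)\ge0 .
\end{gather}
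Its usual graph representation contains a clique for every $j$. The next result avoids these cliques. The outer iteration in its proof follows \cite{akmsv}, and integer variables are encoded by paths as in \cite{ishikawa}.

\begin{proposition}\label{prp:product}
Let $f$ have product form with size $\omega$ and mass $Z$, and let $\Lambda\coloneqq\log(\omega(Z+1)/\eps)$. Then an $\eps$-minimizer of $f$ can be computed from $O(\Lambda)$ maximum flows in networks with $O(\omega\Lambda)$ arcs. The total number of operations is $\omega^{1+o(1)}\Lambda^{O(1)}$.
\end{proposition}

\begin{proof}
\textbf{Part 1: Reduction to integer data.}
Adding an element to a set changes the quadratic part of $f$ by a number in $[-Z,0]$. If $|b_i|\ge Z+1$, the sign of $b_i$ therefore decides whether $i$ belongs to an $\eps$-minimizer. Projecting every $b_i$ onto $[-Z-1,Z+1]$ thus leaves the set of $\eps$-minimizers unchanged.

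Next, let $\Theta\coloneqq\lceil2\omega(Z+1)/\eps\rceil$ and replace $a_{ji}$ by $\lfloor\Theta a_{ji}\rfloor$ and $b_i$ by $\lfloor\Theta^2b_i\rfloor$. After division by $\Theta^2$, the new function differs from the old one by at most $\omega(Z+1)/\Theta\le\eps/2$. It remains to minimize $f$ exactly for integer data with $a_j(I),|b_i|\le U$, where $U\in\N$ and $\log U=O(\Lambda)$.

\textbf{Part 2: Lower bounds.}
Let $x\in\{0,1\}^I$ be the indicator vector of $S$. Then $f(S)$ is the minimum of
\[
\Phi(x,y)\coloneqq b\cdot x+\sum_j\bigl(y_j^2-2y_j\,a_j\cdot x\bigr)
\]
over $y_j\in\{0,\dots,U\}$. From now on, pairs $(j,i)$ are restricted to $a_{ji}>0$. Given integers $s_{ji}\in[0,2a_{ji}U]$, we define for $t\in\{0,\dots,U\}$
\[
e_{ji}(t)\coloneqq2a_{ji}t-s_{ji},\qquad
\pi_j(t)\coloneqq t^2-\sum_ie_{ji}^+(t),\qquad
\beta_i\coloneqq b_i-\sum_js_{ji},
\]
and $D(s)\coloneqq\sum_j\min\pi_j-\sum_i\beta_i^-$. The identity $-ex=-e^++e^+(1-x)+e^-x$ gives
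\begin{gather}\label{eq:reparam}
\begin{aligned}
\Phi(x,y)-D(s)={}&\sum_i\bigl[\beta_i^+x_i+\beta_i^-(1-x_i)\bigr]+\sum_j\bigl[\pi_j(y_j)-\min\pi_j\bigr]\\
&+\sum_{(j,i)}\bigl[e_{ji}^+(y_j)(1-x_i)+e_{ji}^-(y_j)x_i\bigr].
\end{aligned}
\end{gather}
All terms on the right are nonnegative, so $D(s)\le\min f$. Let $\hat e_{ji}^\pm$ arise from $e_{ji}^\pm$ by rounding positive values down to a power of two. Let $\Psi$ be the right-hand side of \eqref{eq:reparam} with $\hat e_{ji}^\pm$ in place of $e_{ji}^\pm$. Then
\begin{gather}\label{eq:half}
\Psi\ge\tfrac12\bigl(\Phi-D(s)\bigr).
\end{gather}

\textbf{Part 3: A sparse network for $\Psi$.}
The function $\hat e_{ji}^+$ is nondecreasing and vanishes at $0$. The function $\hat e_{ji}^-$ is nonincreasing and vanishes at $U$. Each has $O(\Lambda)$ jumps. Call $c\in\{1,\dots,U\}$ a \emph{threshold} of $j$ if $\hat e_{ji}^+$ or $\hat e_{ji}^-$ takes different values at $c-1$ and $c$ for some $i$.

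The nodes of the network are a source, a sink, the elements of $I$, and the pairs $\langle j,c\rangle$ for all thresholds $c$ of $j$. We identify $\langle j,0\rangle$ with the source and $\langle j,U+1\rangle$ with the sink. There are three kinds of arcs.
\begin{itemize}
\item For $i\in I$, an arc of capacity $\beta_i^-$ leads from the source to $i$, and an arc of capacity $\beta_i^+$ leads from $i$ to the sink.
\item For consecutive nodes $\langle j,c\rangle$, $\langle j,c'\rangle$ with $c<c'$, the forward arc has capacity $\min_{c\le t<c'}\pi_j(t)-\min\pi_j$ and the backward arc has infinite capacity. These arcs form \emph{path $j$}.
\item For a threshold $c$ of $j$, the arc $\langle j,c\rangle\to i$ has capacity $\hat e_{ji}^+(c)-\hat e_{ji}^+(c-1)$, and the arc $i\to\langle j,c\rangle$ has capacity $\hat e_{ji}^-(c-1)-\hat e_{ji}^-(c)$. Such arcs are omitted if their capacity is zero.
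\end{itemize}
The source side of a finite cut consists of a set $\{i\,|\,x_i=1\}$ and an initial segment $\{\langle j,c\rangle\,|\,c\le y_j\}$ of every path. The segment determines $y_j$ up to an interval on which all $\hat e_{ji}^\pm$ are constant. The capacities of the third kind telescope, so the value of the cut is the minimum of $\Psi(x,\cdot)$ over these intervals. The maximum flow value is therefore $\min\Psi$.

The network has $O(\omega\Lambda)$ arcs. Between consecutive thresholds, $\pi_j$ is a quadratic polynomial, so all capacities are obtained in one sweep after sorting the thresholds. The finite capacities have $O(\Lambda)$ bits, and infinity can be replaced by their sum plus one.

\textbf{Part 4: Improvement of the lower bound.}
Take an integral maximum flow. Let $\varphi_{ji}$ be the net flow from the threshold nodes of path $j$ to $i$, and set $s'_{ji}\coloneqq s_{ji}+\varphi_{ji}$. The capacities imply $-e_{ji}^-(0)\le\varphi_{ji}\le e_{ji}^+(U)$, which means $s'_{ji}\in[0,2a_{ji}U]$. Quantities that belong to $s'$ carry a prime.

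Let $u_i$ and $v_i$ be the flows from the source to $i$ and from $i$ to the sink. Conservation at $i$ gives $\beta_i'=(\beta_i^+-v_i)-(\beta_i^--u_i)$, and both brackets are nonnegative. Hence
\begin{gather}\label{eq:gain1}
(\beta_i')^-\le\beta_i^--u_i .
\end{gather}
Let $u^j$ be the net flow from the source into path $j$, and fix $t\in\{0,\dots,U\}$. The net flow to $i$ from the nodes $\langle j,c\rangle$ with $0<c\le t$ is at most $e_{ji}^+(t)$. It is also at most $\varphi_{ji}+e_{ji}^-(t)$, because the other threshold nodes of the path receive at most $e_{ji}^-(t)$ from $i$. The smaller of the two bounds equals $e_{ji}^+(t)-(e'_{ji})^+(t)$. Conservation on this set of nodes yields
\begin{gather}\label{eq:gain2}
u^j\le\pi_j(t)-\min\pi_j+\sum_i\bigl[e_{ji}^+(t)-(e'_{ji})^+(t)\bigr]=\pi_j'(t)-\min\pi_j .
\end{gather}
We minimize over $t$ and add \eqref{eq:gain1} and \eqref{eq:gain2} over all $i$ and $j$. This gives
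\[
D(s')\ge D(s)+\sum_iu_i+\sum_ju^j=D(s)+\min\Psi .
\]

By \eqref{eq:half}, passing from $s$ to $s'$ at least halves the nonnegative integer $\min f-D(s)$. For $s=0$ this integer is $O(\omega U^2)$. After $O(\Lambda)$ rounds it is zero, and then $\min\Psi=0$. A minimum cut now provides $x$ with $\Psi(x,y)=0$ for some $y$. By \eqref{eq:half} we have $\Phi(x,y)=D(s)$, so $x$ minimizes $f$.
\end{proof}

\section{Factorization of the fractional perimeter and linear objectives}\label{sec:factor}

Let $p\coloneqq(d+\alpha)/2$ and $c_0\coloneqq2\eta(1-\alpha)/\Gamma(p)$. Then $\eta R_\alpha(E)=\int_E\int_{\R^d\setminus E}K$, where
\[
K(x,y)\coloneqq\frac{2\eta(1-\alpha)}{|x-y|^{d+\alpha}}=c_0\int_0^\infty t^{p-1}e^{-t|x-y|^2}\dd t .
\]
A multipole expansion of $K$ has factors of both signs and does not preserve submodularity term by term. We therefore use an expansion whose factors are nonnegative.

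For $\ell\in\N$, the \emph{scales} are the numbers $t\in\{e^{i/\ell}\,|\,i\in\Z\}$ with $e^{-2\ell}\le t\le\ell h^{-2}$. For a scale $t$ and a center $z\in(\ell t)^{-1/2}\Z^d$, we define
\[
\gamma_{t,z}(x)\coloneqq\Bigl(\frac{c_0t^p}{\ell}\Bigr)^{1/2}\Bigl(\frac4{\pi\ell}\Bigr)^{d/4}e^{-2t|x-z|^2}
\]
on the cells $Q$ with $t\dist(z,Q)^2\le\ell$, and $\gamma_{t,z}\coloneqq0$ on all other cells.

\begin{lemma}\label{lem:factor}
Let $\ell=\lceil C_0\log(N/\eps)\rceil$, where $C_0$ is sufficiently large in terms of $d$, $\alpha$, and $\eta$. In $O(N\ell^{d+2})$ operations one can construct a function $f$ of product form on $\calQ$ with $f(\emptyset)=0$ and
\[
|f(E)-\eta R_\alpha(E)|\le\eps\quad\text{for all }E\in\calF_h .
\]
It has size $O(N\ell^{d+2})$ and mass $(N\ell)^{O(1)}$. Its vectors $a_j$ include all nonzero vectors $\bigl(\int_Q\gamma_{t,z}\bigr)_{Q\in\calQ}$.
\end{lemma}

\begin{proof}
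\textbf{Part 1: Summation over the centers.}
Let $x,y\in\Omega$ and $\bar x\coloneqq(x+y)/2$. Then
\[
2|x-z|^2+2|y-z|^2=|x-y|^2+4|z-\bar x|^2 .
\]
By the Poisson summation formula,
\[
\sum_ze^{-4t|z-\bar x|^2}=\Bigl(\frac{\pi\ell}4\Bigr)^{d/2}\Bigl(1+O\Bigl(\sum_{\nu\in\Z^d\setminus\{0\}}e^{-\pi^2\ell|\nu|^2/4}\Bigr)\Bigr)
=\Bigl(\frac{\pi\ell}4\Bigr)^{d/2}\bigl(1+O(e^{-\ell})\bigr).
\]
If $\gamma_{t,z}(x)\gamma_{t,z}(y)=0$, then $t|x-z|^2+t|y-z|^2>\ell$, so that
\[
e^{-2t|x-z|^2-2t|y-z|^2}\le e^{-\ell}e^{-2t|z-\bar x|^2}.
\]
These terms add up to $O(\ell^{d/2}e^{-\ell})$. Consequently,
\begin{gather}\label{eq:onescale}
\sum_z\gamma_{t,z}(x)\gamma_{t,z}(y)=\frac{c_0t^p}{\ell}\bigl(e^{-t|x-y|^2}+O(e^{-\ell})\bigr),
\end{gather}
with a constant that depends only on $d$.

\textbf{Part 2: Summation over the scales.}
For $\rho>0$, the Schwartz function $u\mapsto\exp(pu-\rho e^u)$ has the Fourier transform $\zeta\mapsto\Gamma(p-\mathrm i\zeta)\rho^{-p+\mathrm i\zeta}$. Since $|\Gamma(p-\mathrm i\zeta)|=O(e^{-|\zeta|})$, Poisson summation gives
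\begin{gather}\label{eq:allscales}
\frac1\ell\sum_{t\in e^{\Z/\ell}}t^pe^{-t\rho}=\rho^{-p}\bigl(\Gamma(p)+O(e^{-\ell})\bigr)
\end{gather}
uniformly in $\rho$. Moreover, the geometric series satisfies $\ell^{-1}\sum_{t\le\bar t}t^p=O(\bar t^{\,p})$.

Because $p>1/2$, the terms with $t<e^{-2\ell}$ contribute $O(e^{-\ell})$ to \eqref{eq:allscales}. If $\rho\ge h^2$ and $t>\ell h^{-2}$, then $e^{-t\rho}\le e^{-\ell/2}e^{-t\rho/2}$. By \eqref{eq:allscales} for $\rho/2$, such terms contribute $O(h^{-2p}e^{-\ell/2})$. Together with \eqref{eq:onescale}, we find $\theta=O\bigl((\ell h^{-2})^pe^{-\ell/2}\bigr)$ such that $K_\ell(x,y)\coloneqq\sum_{t,z}\gamma_{t,z}(x)\gamma_{t,z}(y)$ satisfies
\begin{gather}\label{eq:kernel}
|K_\ell-K|\le\theta\ \text{ for }|x-y|\ge h,\qquad K_\ell\le(1+\theta)K+\theta\ \text{ for }x\ne y .
\end{gather}

\textbf{Part 3: Definition of $f$.}
For cells $Q\ne Q'$, let $k_{QQ'}$ and $\tilde k_{QQ'}$ be the integrals of $K$ and $K_\ell$ over $Q\times Q'$. We start with the vectors $\bigl(\int_Q\gamma_{t,z}\bigr)_Q$. For every unordered pair of touching cells with $\tilde k_{QQ'}<k_{QQ'}$, we add the vector that equals $(k_{QQ'}-\tilde k_{QQ'})^{1/2}$ on these two cells and vanishes elsewhere. Cells that do not touch have distance at least $h$, and $k_{QQ'}=O(1)$. Thus \eqref{eq:kernel} yields
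\[
\sum_ja_{jQ}a_{jQ'}=k_{QQ'}+O(\theta)\quad\text{for all }Q\ne Q'.
\]
With the last sum taken over ordered pairs, we have
\[
\eta R_\alpha(E)=\sum_{Q\subset E}\eta h^{d-\alpha}R_\alpha(\Omega)-\sum_{Q,Q'\subset E,\ Q\ne Q'}k_{QQ'} .
\]
The choice $b_Q\coloneqq\eta h^{d-\alpha}R_\alpha(\Omega)+\sum_ja_{jQ}^2$ therefore gives $|f-\eta R_\alpha|=O(N^2\theta)$. This is at most $\eps$ for large $C_0$.

There are $O(\ell^2)$ scales. For a scale $t$, the centers that contribute to a given cell lie in a cube of width $h+2\sqrt{\ell/t}\le3\sqrt{\ell/t}$, so there are at most $(3\ell+1)^d$ of them. Each integral $\int_Q\gamma_{t,z}$ is a product of differences of values of $\operatorname{erf}$. This proves the bounds on size and work. By \eqref{eq:onescale}, the mass is $O((\ell h^{-2})^p+N)$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $g\in L^1(\Omega)$ be given by its integrals over the cells. Then an $\eps$-minimizer of $E\mapsto\int_Eg+\eta R_\alpha(E)$ on $\calF_h$ can be computed deterministically in $T(N,\eps)$ operations. The bound does not depend on $g$.
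\end{theorem}

\begin{proof}
Construct $f$ with accuracy $\eps/3$ by Lemma~\ref{lem:factor}. Then apply Proposition~\ref{prp:product} with accuracy $\eps/3$ to $E\mapsto\int_Eg+f(E)$.
\end{proof}

\begin{remark}
A prescribed set outside $\Omega$ changes the fractional perimeter only by a linear term and a constant. Once the cell integrals of this term are known, Theorem~\ref{thm:linear} thus applies to the grid version of the nonlocal Plateau problem of \cite{crs}. It also applies to the Lagrangian relaxation of the trust-region subproblem of \cite{am} with a fixed multiplier.
\end{remark}

\section{Standing assumption and far-field model}\label{sec:model}

The following is part A.2 of Assumption~3.1 in \cite{am}. We need no other hypothesis on $F$.

\begin{assumption}\label{ass:standing}
The function $F:L^2(\Omega)\to\R$ is twice continuously Fr\'echet differentiable, and a number $L>0$ is known such that $|\nabla^2F(w)(u,v)|\le L\|u\|\|v\|$ for all $w,u,v\in L^2(\Omega)$.
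\end{assumption}

An \emph{evaluation} at $E\in\calF_h$ returns $F(E)$ and the integrals of $\nabla F(E)$ over all cells. In applications it consists of one state solve and one adjoint solve. We count evaluations separately from other operations. Assumption~\ref{ass:standing} implies
\begin{gather}\label{eq:taylor}
\begin{aligned}
|F(w+v)-F(w)-(\nabla F(w),v)|&\le\tfrac L2\|v\|^2,\\
|(\nabla F(w+u)-\nabla F(w),v)|&\le L\|u\|\|v\|.
\end{aligned}
\end{gather}

For $n_0\in\N$, let $\tau\coloneqq dn_0^2$ and $\bar H\coloneqq c_0\tau^p/p$. Then $\bar H/n_0^d$ is a positive multiple of $n_0^\alpha$. We can therefore fix $n_0$ as the smallest integer with
\begin{gather}\label{eq:n0}
\frac{\bar H}{4n_0^d}\ge17L .
\end{gather}
This is the point where the singularity of the kernel is used. The \emph{far field} of $K$ and its discrete counterpart are
\[
H(x,y)\coloneqq c_0\int_0^\tau t^{p-1}e^{-t|x-y|^2}\dd t,\qquad
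H_\ell(x,y)\coloneqq\sum_{t\le\tau}\sum_z\gamma_{t,z}(x)\gamma_{t,z}(y).
\]
We set $q(u,v)\coloneqq\int_\Omega\int_\Omega H_\ell(x,y)u(x)v(y)\dd x\dd y$.

\begin{lemma}\label{lem:far}
The kernels $H_\ell$ converge to $H$ in $L^\infty(\Omega\times\Omega)$ as $\ell\to\infty$, uniformly in $h$. If $C_0$ is sufficiently large in terms of $d$, $\alpha$, $\eta$, and $L$, then $|H_\ell-H|\le L/2$ and
\begin{alignat}{2}
0\le q(v,v)&\le2\bar H\|v\|^2&\quad&\text{for all }v\in L^1(\Omega),\label{eq:qupper}\\
q(v,v)&\ge17L\|v\|^2&&\text{if }v\ge0\text{ or }v\le0.\label{eq:qlower}
\end{alignat}
\end{lemma}

\begin{proof}
Let $\ell\ge\tau$. By \eqref{eq:onescale}, $H_\ell(x,y)$ is, up to $O(\tau^pe^{-\ell})$, a Riemann sum with step $1/\ell$ for the integral of $c_0\exp(pu-|x-y|^2e^u)$ over $u\le\log\tau$. This integral equals $H(x,y)$. The integrand is unimodal and bounded by $c_0\tau^p$, so $|H_\ell-H|=O(\tau^p/\ell)$.

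Divide $\Omega$ into $n_0^d$ congruent cubes $D$. They have diameter $\tau^{-1/2}$, so $H\ge\bar H/e$ on each $D\times D$, while $H\le\bar H$ everywhere. For large $\ell$ we obtain $0\le H_\ell\le2\bar H$ everywhere and $H_\ell\ge\bar H/4$ on each $D\times D$. Since $q(v,v)$ is a sum of squares, \eqref{eq:qupper} follows. If $v$ does not change sign, the Cauchy--Schwarz inequality gives
\[
q(v,v)\ge\frac{\bar H}4\sum_D\Bigl(\int_D|v|\Bigr)^2\ge\frac{\bar H}{4n_0^d}\|v\|^2 ,
\]
and \eqref{eq:n0} yields \eqref{eq:qlower}.
\end{proof}

From now on we fix such a $C_0$, let $f$ be the function from Lemma~\ref{lem:factor}, and put $\tilde J\coloneqq F+f$. Then $|\tilde J-J_\alpha|\le\eps$ on $\calF_h$. Our \emph{model function} at $A\in\calF_h$ is
\[
G_A(S)\coloneqq(\nabla F(A),v)+f(S)-f(A)+q(v,v),\qquad v=\chi_S-\chi_A .
\]
The last term penalizes long steps. In contrast to a trust-region constraint, it preserves the product form.

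\begin{lemma}\label{lem:model}
Let Assumption~\ref{ass:standing} hold. Then $G_A$ has product form, its size and mass are at most those of $f$, and $G_A(A)=0$. For $S\in\calF_h$ and $v=\chi_S-\chi_A$,
\begin{gather}\label{eq:modelerror}
\bigl|\tilde J(S)-\tilde J(A)-G_A(S)+q(v,v)\bigr|\le\tfrac L2\|v\|^2 .
\end{gather}
If $S\subset A$ or $S\supset A$, then
\begin{gather}\label{eq:majorant}
\tilde J(S)-\tilde J(A)\le G_A(S)-16L\|v\|^2 .
\end{gather}
\end{lemma}

\begin{proof}
We have $q(v,v)=q(S,S)-2q(A,S)+q(A,A)$. The first summand equals $\sum_{t\le\tau}\sum_z(\int_S\gamma_{t,z})^2$ and cancels the corresponding terms of $f(S)$. The other two are affine in $\chi_S$. Estimate \eqref{eq:modelerror} is \eqref{eq:taylor}, and \eqref{eq:majorant} follows with \eqref{eq:qlower}.
\end{proof}

In other words, $G_A$ keeps the near field of the regularizer and replaces the far field by its linearization at $A$. Given an evaluation at $A$, the work to assemble $G_A$ is proportional to the size of $f$. By Proposition~\ref{prp:product}, an $\eps$-minimizer of $G_A$ plus any linear term costs $T(N,\eps)$ operations.

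\section{Descent algorithm and stationary points}\label{sec:descent}

Estimate \eqref{eq:majorant} applies to steps that only add cells or only remove cells. Algorithm~\ref{alg:descent} minimizes the model without constraints and then takes the better of these two parts of the step.

\begin{algorithm}[ht]
\caption{Descent with linearized far field}\label{alg:descent}
\begin{algorithmic}[1]
\State $A\gets\emptyset$
\Loop
\State $S\gets$ an $\eps$-minimizer of $G_A$ on $\calF_h$
\State \textbf{if} $G_A(S)\ge-\eps$ \textbf{then return} $A$
\State $A\gets$ one of the sets $A\cup S$, $A\cap S$ with the smaller value of $G_A$
\EndLoop
\end{algorithmic}
\end{algorithm}

To pass to the limit $h\to0$ we need the following approximation property.

\begin{lemma}\label{lem:recovery}
Let $S\subset\Omega$ satisfy $P_\alpha(S)<\infty$. Then there are $S_h\in\calF_h$ with $|S_h\symdiff S|\to0$ and $\limsup_{h\to0}P_\alpha(S_h)\le P_\alpha(S)$.
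\end{lemma}

\begin{proof}
Let $[\cdot]$ denote the Gagliardo seminorm of $W^{\alpha,1}(\R^d)$, and let $\theta>0$. Shrinking $S$ towards the center of $\Omega$ and mollifying do not increase the seminorm. This gives $u\in C_c^\infty(\Omega;[0,1])$ with $[u]\le P_\alpha(S)$ and $\|u-\chi_S\|\le\theta^2$.

The cell averages $u_h$ of $u$ converge to $u$ in $L^1$ and are bounded in $\mathrm{BV}(\R^d)$. The interpolation inequality $[g]\le C\|g\|^{1-\alpha}\TV(g)^\alpha$ yields $[u_h]\to[u]$. By the coarea formula \cite{visintin},
\[
\int_0^1\Bigl(P_\alpha(\{u_h>t\})+\frac1\theta|\{u_h>t\}\symdiff S|\Bigr)\dd t=[u_h]+\frac1\theta\|u_h-\chi_S\|\le P_\alpha(S)+2\theta
\]
for small $h$. Some level set of $u_h$ therefore has fractional perimeter at most $P_\alpha(S)+2\theta$ and differs from $S$ by a set of measure at most $\theta(P_\alpha(S)+2\theta)$. A diagonal argument for $\theta\to0$ concludes the proof.
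\end{proof}

\begin{theorem}\label{thm:descent}
Let Assumption~\ref{ass:standing} hold and let $D_F\coloneqq F(\emptyset)-\inf_{E\subset\Omega}F(E)$.
\begin{enumerate}
\item Algorithm~\ref{alg:descent} stops after at most $3+2D_F/\eps$ iterations. Each needs one evaluation and $T(N,\eps)$ operations.
\item Its output $A$ satisfies, for all $S\in\calF_h$,
\begin{gather}\label{eq:stat}
(\nabla F(A),\chi_S-\chi_A)+\eta R_\alpha(S)-\eta R_\alpha(A)\ge-2\bar H|S\symdiff A|^2-4\eps .
\end{gather}
\item Every sequence of outputs with $h\to0$ and $\eps\to0$ has an accumulation point in $L^1(\Omega)$. Every accumulation point $A$ satisfies \eqref{eq:stat} with $\eps=0$ for all measurable $S\subset\Omega$. If $\alpha>1/2$ and $\nabla F(A)\in C^2(\bar\Omega)$, then $A$ is stationary, that is, the first variation of $J_\alpha$ vanishes along $I+t\phi$ for all $\phi\in C_c^\infty(\Omega;\R^d)$.
\end{enumerate}
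\end{theorem}

By \eqref{eq:stat}, the discretized trust-region subproblem of \cite{am} at $A$ predicts a reduction of at most $2\bar H\Delta^2+4\eps$ for every radius $\Delta$. This is certified without solving any of these subproblems.

\begin{proof}
The number $D_F$ is finite by \eqref{eq:taylor}. If the algorithm does not stop, then \eqref{eq:submodular} gives
\[
G_A(A\cup S)+G_A(A\cap S)\le G_A(S)<-\eps .
\]
By \eqref{eq:majorant}, the update reduces $\tilde J$ by more than $\eps/2$. Since $\tilde J(\emptyset)-\min\tilde J\le D_F+\eps$, the first claim follows. At termination $\min G_A\ge-2\eps$. Together with $|f-\eta R_\alpha|\le\eps$ and \eqref{eq:qupper}, this gives \eqref{eq:stat}.

The outputs satisfy $\eta R_\alpha(A)\le D_F+\eps$, so they are relatively compact in $L^1(\Omega)$ by \cite[Theorem~7.1]{dpv}. Along a convergent subsequence, we test \eqref{eq:stat} with the sets from Lemma~\ref{lem:recovery}. The continuity of $\nabla F$ and the lower semicontinuity of $P_\alpha$ give \eqref{eq:stat} with $\eps=0$ in the limit.

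Finally, let $S=(I+t\phi)(A)$. Then $|S\symdiff A|=O(|t|^\alpha)$ by \cite[Lemma~2.8]{am}. If $\nabla F(A)\in C^2(\bar\Omega)$, the left-hand side of \eqref{eq:stat} is differentiable at $t=0$ by \cite[Propositions~2.7 and~2.9]{am}. It vanishes at $t=0$ and is bounded below by $-O(|t|^{2\alpha})$, so its derivative is zero if $\alpha>1/2$. By \eqref{eq:taylor}, it differs from $J_\alpha(S)-J_\alpha(A)$ by $O(|t|^{2\alpha})$.
\end{proof}

\section{Global minimizers}\label{sec:global}

Throughout this section Assumption~\ref{ass:standing} holds. We fix measurable functions $\psi_1,\psi_2,\ldots:\Omega\to[-1,1]$ such that every function in $C(\bar\Omega)$ is a uniform limit of their linear combinations. Examples are the monomials and the indicator functions of the dyadic cubes. Their integrals over the cells are regarded as input.

By the Stone--Weierstrass theorem, there are $k\in\N$ and $B\in\R^{k\times k}$ with
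\[
\Bigl|H(x,y)-\sum_{\nu,\nu'=1}^kB_{\nu\nu'}\psi_\nu(x)\psi_{\nu'}(y)\Bigr|\le\frac L2\quad\text{on }\Omega\times\Omega .
\]
Neither $k$ nor $B$ depends on $N$ or $\eps$, and they depend on $F$ only through $L$. We define the \emph{moments} $m(v)\coloneqq\bigl((\psi_\nu,v)\bigr)_{\nu\le k}$. Then $|m(v)|_\infty\le\|v\|$, and Lemma~\ref{lem:far} gives
\begin{gather}\label{eq:finiterank}
|q(u,v)-m(u)^TBm(v)|\le L\|u\|\|v\| .
\end{gather}
Let $\bar B\coloneqq\sum_{\nu,\nu'}|B_{\nu\nu'}|$ and fix $\kappa\in\{1,\frac12,\frac14,\dots\}$ with $2\bar B\kappa\le L$.

\subsection{Recovery of a minimizer from its moments}

A global minimizer of $\tilde J$ may be degenerate or nonunique. The model function at such a point nevertheless grows quadratically.

\begin{lemma}\label{lem:growth}
Let $E$ minimize $\tilde J$ on $\calF_h$. Then $G_E(S)\ge8L|S\symdiff E|^2$ for all $S\in\calF_h$.
\end{lemma}

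\begin{proof}
By \eqref{eq:submodular}, \eqref{eq:majorant}, and the minimality of $E$,
\[
G_E(S)\ge G_E(S\cup E)+G_E(S\cap E)\ge16L\bigl(|S\setminus E|^2+|E\setminus S|^2\bigr)\ge8L|S\symdiff E|^2 .\qedhere
\]
\end{proof}

The model $G_E$ is unknown, but it can be approximated from a set $A$ near $E$ and a guess $\mu\in\R^k$ for $m(E)$. We define
\[
G_{A,\mu}(S)\coloneqq G_A(S)-2(\mu-m(A))^TBm(S),
\]
which again has product form.

\begin{lemma}\label{lem:contraction}
Let $E$ minimize $\tilde J$ on $\calF_h$, and let $\delta>0$. Suppose that $|A\symdiff E|\le2\delta$ and $|\mu-m(E)|_\infty\le\kappa\delta$. Then every $L\delta^2$-minimizer $S$ of $G_{A,\mu}$ satisfies
\[
|S\symdiff E|\le\delta\qquad\text{and}\qquad\tilde J(S)\le\tilde J(E)+9L\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $u\coloneqq\chi_E-\chi_A$, $v\coloneqq\chi_S-\chi_E$, and $\rho\coloneqq\|v\|$. Inserting the definitions gives
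\begin{align*}
G_{A,\mu}(S)-G_{A,\mu}(E)-G_E(S)={}&(\nabla F(A)-\nabla F(E),v)+2\bigl[q(u,v)-m(u)^TBm(v)\bigr]\\
&-2(\mu-m(E))^TBm(v).
\end{align*}
By \eqref{eq:taylor} and \eqref{eq:finiterank}, the modulus of the right-hand side is at most $(3L\|u\|+2\bar B\kappa\delta)\rho\le7L\delta\rho$. Lemma~\ref{lem:growth} and the choice of $S$ yield
\[
8L\rho^2\le G_E(S)\le7L\delta\rho+L\delta^2 .
\]
Hence $(8\rho+\delta)(\rho-\delta)\le0$. We conclude that $\rho\le\delta$ and $G_E(S)\le8L\delta^2$. Finally, \eqref{eq:modelerror} and $q(v,v)\ge0$ give $\tilde J(S)-\tilde J(E)\le G_E(S)+\frac L2\rho^2\le9L\delta^2$.
\end{proof}

\subsection{Subdivision algorithm}

Lemma~\ref{lem:contraction} allows us to branch on $k$ moments instead of $N$ binary variables. Let $\delta_l\coloneqq2^{-l}$. The \emph{boxes of level $l$} are the closed cubes of width $\kappa\delta_l$ in the uniform subdivision of $[-1,1]^k$. We denote the center of a box $X$ by $\mu_X$. Algorithm~\ref{alg:global} maintains a list of boxes, each with one set attached.

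\begin{algorithm}[ht]
\caption{Subdivision in the space of moments}\label{alg:global}
\begin{algorithmic}[1]
\State $\calL_0\gets\{(X,\emptyset)\,|\,X\text{ is a box of level }0\}$
\For{$l=0,1,\ldots$}
\State For each $(X,A)\in\calL_l$, compute an $L\delta_l^2$-minimizer $S_X$ of $G_{A,\mu_X}$.
\State $\hat S\gets$ one of these sets with the smallest value of $\tilde J$
\State \textbf{if} $9L\delta_l^2\le\eps$ \textbf{then return} $\hat S$
\State Retain $X$ if $|m(S_X)-\mu_X|_\infty\le2\delta_l$ and $\tilde J(S_X)\le\tilde J(\hat S)+9L\delta_l^2$.
\State $\calL_{l+1}\gets\{(X',S_X)\,|\,X\text{ retained, }X'\subset X\text{ a box of level }l+1\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of the subdivision algorithm}

For $\xi\in\R^k$, let $F^\xi(w)\coloneqq F(w)-\xi\cdot m(w)$, and let $J_\alpha^\xi$ and $\tilde J^\xi$ be the corresponding objectives. The function $F^\xi$ satisfies Assumption~\ref{ass:standing} with the same $L$. In particular, $f$, $q$, $B$, and $\kappa$ do not depend on $\xi$.

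\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:standing} hold, let $\sigma>0$, and apply Algorithm~\ref{alg:global} to $F^\xi$.
\begin{enumerate}
\item For every $\xi$, including $\xi=0$, the output is a $3\eps$-minimizer of $J_\alpha^\xi$ on $\calF_h$.
\item Let $\xi$ be uniformly distributed on $[-\sigma,\sigma]^k$. Then the expected number of evaluations is at most $C\log(1/\eps)$, and the expected number of further operations is $T(N,\eps)$.
\item Let $\xi$ be distributed in this way and let $\eps=cN^{-3}$ with a sufficiently small $c>0$. With probability at least $1-1/N$, the output is the unique exact minimizer of $J_\alpha^\xi$ on $\calF_h$. The expected cost is $O(\log N)$ evaluations and $N^{1+o(1)}$ further operations.
\end{enumerate}
All constants depend only on $d$, $\alpha$, $\eta$, $L$, $\sigma$, and the functions $\psi_\nu$.
\end{theorem}

\begin{proof}
\textbf{Part 1: Correctness.}
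Let $E$ minimize $\tilde J^\xi$. We claim that every list $\calL_l$ contains a pair $(X,A)$ with $m(E)\in X$ and $|A\symdiff E|\le2\delta_l$. This is true for $l=0$ because $|\Omega|=1$. For such a pair, Lemma~\ref{lem:contraction} gives $|S_X\symdiff E|\le\delta_l$ and
\begin{gather}\label{eq:incumbent}
\tilde J^\xi(E)\le\tilde J^\xi(\hat S)\le\tilde J^\xi(S_X)\le\tilde J^\xi(E)+9L\delta_l^2 .
\end{gather}
In addition, $|m(S_X)-\mu_X|_\infty\le\delta_l+\kappa\delta_l\le2\delta_l$. Unless the algorithm stops, $X$ is therefore retained, and one of its sub-boxes proves the claim for $l+1$. By \eqref{eq:incumbent}, the output is an $\eps$-minimizer of $\tilde J^\xi$ and thus a $3\eps$-minimizer of $J_\alpha^\xi$.

\textbf{Part 2: Number of retained boxes.}
Fix a level and write $\delta=\delta_l$. Let $\calZ$ be the closed set of all $(\xi,\mu)\in[-\sigma,\sigma]^k\times[-1,1]^k$ for which there is $S\in\calF_h$ with
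\[
|m(S)-\mu|_\infty\le3\delta\qquad\text{and}\qquad\tilde J^\xi(S)\le\min\tilde J^\xi+18L\delta^2 .
\]
If $X$ is retained in the run for $\xi$, then $\{\xi\}\times X\subset\calZ$ by \eqref{eq:incumbent}. Every box occurs at most once in a list. Hence the expected number of retained boxes is at most
\begin{gather}\label{eq:count}
\frac{|\calZ|}{(2\sigma)^k(\kappa\delta)^k}.
\end{gather}

Consider two points $(\xi,\mu)$, $(\xi',\mu')$ of $\calZ$ with $\xi+\mu=\xi'+\mu'$, and let $S$, $S'$ be corresponding sets. Comparing $S$ with $S'$ in both objectives and adding the two inequalities gives
\[
(\xi-\xi')\cdot(m(S)-m(S'))\ge-36L\delta^2 .
\]
The vector $m(S)-m(S')$ has Euclidean distance at most $6\sqrt k\,\delta$ from $\mu-\mu'=-(\xi-\xi')$. Therefore
\[
|\xi-\xi'|^2\le36L\delta^2+6\sqrt k\,\delta\,|\xi-\xi'|,
\]
which implies $|\xi-\xi'|\le C_1\delta$ with $C_1\coloneqq6(\sqrt k+\sqrt L)$.

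The map $(\xi,\mu)\mapsto(\xi,\xi+\mu)$ preserves volume, and its second component lies in a cube of width $2+2\sigma$. We have just shown that, for a fixed second component, the first component ranges over a set of diameter at most $C_1\delta$. Fubini's theorem gives $|\calZ|\le(2+2\sigma)^k(C_1\delta)^k$. Thus \eqref{eq:count} is at most
\begin{gather}\label{eq:constant}
\bigl(C_1(1+1/\sigma)/\kappa\bigr)^k,
\end{gather}
independently of $l$, $N$, and $\eps$.

The first list has $(2/\kappa)^k$ entries, every retained box creates $2^k$ new ones, and there are $O(\log(1/\eps))$ levels. Each entry costs at most two evaluations and one application of Proposition~\ref{prp:product}, for which the accuracy $\min\{L,\eps/36\}$ is sufficient. This proves the second claim.

\textbf{Part 3: Exactness.}
Let $\eps\le LN^{-2}$, and let $E$ minimize $\tilde J^\xi$. The output and all minimizers of $J_\alpha^\xi$ are $2\eps$-minimizers of $\tilde J^\xi$. It thus suffices to bound the probability that $\tilde J^\xi$ has a $2\eps$-minimizer $S\ne E$.

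For such an $S$, the function $v=\chi_S-\chi_E$ satisfies $\|v\|\ge1/N$. By \eqref{eq:modelerror}, Lemma~\ref{lem:growth}, and \eqref{eq:finiterank},
\[
2\eps\ge G_E(S)-q(v,v)-\tfrac L2\|v\|^2\ge6L\|v\|^2-\bar B|m(v)|_\infty^2 .
\]
Hence $\bar B|m(v)|_\infty^2\ge4LN^{-2}$, and so $|m_\nu(v)|\ge\kappa/N$ for some $\nu\le k$.

The function $V(\xi)\coloneqq\max_{S'\in\calF_h}\bigl(\xi\cdot m(S')-\tilde J^0(S')\bigr)$ is convex and piecewise affine, with partial derivatives in $[-1,1]$. Let $s\coloneqq3\eps N/\kappa$ and let $\mathbf e_\nu$ be the $\nu$th unit vector. Using $S$ and $E$ as competitors, in the order given by the sign of $m_\nu(v)$, we obtain
\begin{gather}\label{eq:second}
V(\xi+s\mathbf e_\nu)+V(\xi-s\mathbf e_\nu)-2V(\xi)\ge s|m_\nu(v)|-2\eps\ge\eps .
\end{gather}
The left-hand side is nonnegative for every $\xi$. Its integral over $\xi_\nu\in\R$ equals $s^2$ times the total increase of the slope, so it is at most $2s^2$. By Markov's inequality, the left-hand side of \eqref{eq:second} reaches $\eps$ for some $\nu$ with probability at most
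\[
\frac{ks^2}{\sigma\eps}=\frac{9k\,\eps N^2}{\sigma\kappa^2}.
\]
The third claim follows for $c\le\min\{1/4,\,L,\,\sigma\kappa^2/(9k)\}$.
\end{proof}

\begin{remark}
Consider the grids with $n=2^j$, $j\in\N$. Markov's inequality and the Borel--Cantelli lemma turn the third claim into a statement about individual problems. For almost every $\xi\in[-\sigma,\sigma]^k$ and all sufficiently large $j$, the algorithm returns the exact discrete minimizer with $O(\log^3N)$ evaluations and $N^{1+o(1)}$ further operations.
\end{remark}

\begin{remark}
If the $\psi_\nu$ are the indicator functions of the dyadic cubes, ordered by size, the perturbation is a random control cost that is piecewise constant on a fixed coarse grid. The Lipschitz constant of $H$ is $O(\bar H\sqrt\tau)$. For $L\ge\eta$ one can therefore take $k=O\bigl((L/\eta)^{d(d+1)/\alpha}\bigr)$, which shows how large \eqref{eq:constant} can be.

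For a tracking functional $F(w)=\frac12\|\mathcal Sw-u_d\|_{L^2}^2$ with bounded linear $\mathcal S:L^1\to L^2$, the perturbation can instead be noise in the target. This requires that the range of $\mathcal S^*$ approximates all of $C(\bar\Omega)$ uniformly. One then chooses $\psi_\nu=\mathcal S^*\zeta_\nu$, and $F^\xi$ is, up to a constant, the functional with target $u_d+\sum_\nu\xi_\nu\zeta_\nu$.
\end{remark}

\subsection{Necessity of the perturbation}

The bounds of Theorem~\ref{thm:global} are uniform over all $F$ with a given $L$. No deterministic algorithm achieves such bounds for $\xi=0$.

\begin{proposition}\label{prp:lower}
For every $r\in\N$ there is $L>0$ such that the following holds whenever $n$ is a multiple of $2r$. Suppose that a deterministic algorithm accesses $F$ only by evaluations and returns a $\frac12N^{-2}$-minimizer of $J_\alpha$ on $\calF_h$ for every $F$ that satisfies Assumption~\ref{ass:standing} with this $L$. Then it needs at least $(2r)^{-dr}N^r$ evaluations for some such $F$.
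\end{proposition}

\begin{proof}
The cubes $D_\nu\coloneqq\bigl(\frac{2\nu-2}{2r},\frac{2\nu-1}{2r}\bigr)^d$, $\nu=1,\dots,r$, have mutual distance at least $1/(2r)$. Each contains $n_1\coloneqq(2r)^{-d}N$ cells. We order these cells and let $D_\nu(t)$ be the union of the first $t$ of them. Let $g$ be constant on each cell, with integral
\[
\eta R_\alpha(D_\nu(t-1))-\eta R_\alpha(D_\nu(t))
\]
over the $t$th cell of $D_\nu$. For a union of cells $S\subset D_\nu$, we add its cells in this order and use the submodularity of $P_\alpha$ \cite[Lemma~2.1]{am}. This gives $\int_Sg+\eta R_\alpha(S)\ge0$, with equality for $S=D_\nu(t)$. Define
\[
F_*(w)\coloneqq(g,w)+\sum_{\nu\ne\nu'}\int_{D_\nu}\int_{D_{\nu'}}K(x,y)w(x)w(y)\dd x\dd y .
\]
The second term cancels the interaction between different cubes in $\eta R_\alpha$. If $g$ is chosen sufficiently large outside the cubes, then $F_*+\eta R_\alpha\ge0$ on $\calF_h$, with equality on all sets $\bigcup_\nu D_\nu(t_\nu)$.

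Fix $\vartheta\in C_c^\infty((-1,1)^r)$ with $\vartheta(0)=1$, and let $y(w)\coloneqq\bigl(N\int_{D_\nu}w\bigr)_{\nu\le r}$. This vector is integral on $\calF_h$. For $t\in\{0,\dots,n_1\}^r$, let
\[
F_t(w)\coloneqq F_*(w)-N^{-2}\vartheta(y(w)-t).
\]
These functions and $F_*$ satisfy Assumption~\ref{ass:standing} with an $L$ that is independent of $N$ and $t$. The minimum of $F_t+\eta R_\alpha$ on $\calF_h$ is $-N^{-2}$, and every $\frac12N^{-2}$-minimizer $S$ satisfies $y(S)=t$.

An evaluation at $S$ gives the same answer for $F_t$ and $F_*$ unless $y(S)=t$. If the algorithm makes fewer than $n_1^r$ evaluations on $F_*$, it thus has the same output for two different $F_t$. This output is wrong for one of them.
\end{proof}

\subsection{Several control values}

Let $W=\{w_1<\dots<w_M\}\subset\Z$ contain $0$. We extend controls by zero and replace $R_\alpha$ by $(1-\alpha)[w]$, where $[\cdot]$ is the Gagliardo seminorm of $W^{\alpha,1}(\R^d)$. If $W$ has at most one positive and one negative element, this equals the regularizer $(1-\alpha)\sum_i|w_i|P_\alpha(\{w=w_i\})$ of \cite{am}.

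\begin{proposition}
In this setting, Theorems~\ref{thm:linear} and~\ref{thm:global} hold for $W$-valued grid functions, with a suitable $k$ and the perturbation
\[
-\sum_{i<M}\sum_{\nu\le k}\xi_{i\nu}\int_{\{x\in\Omega\,|\,w(x)>w_i\}}\psi_\nu ,
\]
where the $\xi_{i\nu}$ are independent and uniform on $[-\sigma,\sigma]$. The constants depend in addition on $W$ and on $\|g\|$ or $\|\nabla F(0)\|$, respectively.
\end{proposition}

\begin{proof}
Let $S_i\coloneqq\{x\in\Omega\,|\,w(x)>w_i\}$ and $c_i\coloneqq w_{i+1}-w_i\ge1$ for $1\le i<M$. Then
\[
w=w_1+\sum_ic_i\chi_{S_i},\qquad
[w]=\sum_{i:\,w_i\ge0}c_iP_\alpha(S_i)+\sum_{i:\,w_i<0}c_iP_\alpha(\Omega\setminus S_i).
\]
We identify $w$ with the subset $\bigcup_iS_i\times\{i\}$ of $\Omega\times\{1,\dots,M-1\}$ and normalize the measure of this space to one. The feasible sets are those with $S_{i+1}\subset S_i$. They include $\emptyset$ and are closed under unions and intersections.

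Both $f(S)$ and $f(\Omega\setminus S)$ have product form with the same vectors $a_j$. Lemma~\ref{lem:factor}, applied with accuracy $\eps/(w_M-w_1)$, therefore approximates the regularizer by a function of product form on $(M-1)N$ cells.

To minimize such a function over the feasible sets, we add $\Theta x'(1-x)$ for the indicators $x$, $x'$ of each cell in layers $i$ and $i+1$. Here $\Theta$ is one plus the mass plus the sum of the moduli of the linear coefficients. Then every $\eps$-minimizer is feasible. The product form is preserved because $-2xx'=x+x'-(x+x')^2$. This proves Theorem~\ref{thm:linear}.

On the enlarged space, \eqref{eq:taylor} holds with $L'\coloneqq L(M-1)^2\max_ic_i^2$. We choose $\tau$ for $L'$ and replace $q$ by $\sum_ic_iq(u_i,v_i)$, where $u_i$ and $v_i$ are the restrictions to layer $i$. This form is positive semidefinite and satisfies \eqref{eq:qlower} with $L'$, so Lemma~\ref{lem:model} holds.

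As moments we take $(\psi_\nu,v_i)/(M-1)$, which only rescales $\sigma$. If $C_0$ and $k$ are large enough, \eqref{eq:finiterank} holds with $L'$ and a block diagonal matrix. The proofs of Lemmas~\ref{lem:growth} and~\ref{lem:contraction} and of Theorem~\ref{thm:global} use only these properties, with $(M-1)N$ in place of $N$.
\end{proof}

\section*{Conclusion}

For binary controls on uniform grids, the nonlocality of the fractional perimeter does not raise the exponent in the cost of a cut. Under the Hessian bound of \cite{am}, it is also an advantage. The far field dominates the curvature of $F$, so that it can replace the trust region and reduce global optimization to a search over a fixed number of moments. After a random perturbation, the expected cost of this search is almost linear in the number of cells.

We have not implemented the algorithms, and our constants are not uniform as $\alpha\nearrow1$. The weighted regularizer of \cite{am} with several control values of the same sign is also not covered.

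\end{document}
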